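\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\I}{\mathcal{I}}

\title{A Single Invariant for Fast Greedy Data Source Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of buying a cheap set of data sources that lets a Bayesian learner meet prescribed error bounds. Ye, Mitra and Sundaram gave a fast greedy algorithm for this problem, with guarantees on its coverage, cost and query complexity. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. First, we obtain the submodularity of the problem from one identity. We then show that the algorithm maintains a single inequality between the unmet requirement, the current threshold and the optimal cost. Read at each selection, this inequality gives the cost bound; read at termination, it gives the coverage bound. The proof applies to general submodular set covering. Finally, we show by examples that it closes a gap in the original coverage argument and that the coverage constant is sharp.
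\end{abstract}

\section{Introduction}
A Bayesian learner can tell two states of the world apart only if one of its data sources behaves differently in those states. When sources are costly, a designer must decide which distinctions are worth paying for. Ye, Mitra and Sundaram \cite{YMS} formalized this decision as the Bayesian Learning Data Source Selection (BLDS) problem and cast it as a submodular set covering problem.

Their main theorem \cite[Theorem~9]{YMS} concerns a greedy algorithm that scans the $n$ sources repeatedly, accepts those whose gain per unit cost reaches a threshold, and lowers the threshold after each scan. With $O(\frac n\epsilon\ln\frac n\epsilon)$ queries, the algorithm meets a $1-\epsilon$ fraction of the requirement at a cost within a logarithmic factor of the optimum. In this paper, we derive the coverage and cost guarantees together from the loop invariant
\[
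(1-\epsilon)\cdot(\text{unmet requirement})\ \le\ (\text{current threshold})\cdot(\text{optimal cost}).
\]

\subsection{Related Work}
In \cite{Wolsey}, Wolsey analyzed the standard greedy algorithm for submodular set covering by linear programming duality. Later analyses charge the cost of the algorithm to the members of an optimal solution (e.g., \cite{WDPW,RZT}). Greedy selection of data sources under misclassification penalties is studied in \cite{BGS}.

Decreasing thresholds were used for submodular maximization by Badanidiyuru and Vondr\'ak \cite{BV}. Soma and Yoshida \cite{SY} gave a closely related algorithm for covering on the integer lattice, with a logarithmic guarantee of a different form. Chen and Crawford \cite{CC} treated unit costs, with an algorithm that stops when a coverage target is reached. The only earlier proof we know of the theorem considered here is the one in \cite{YMS}.

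Finally, two ingredients of our proof are known. The first is that a scan at threshold $\tau$ leaves at most $\tau$ times the optimal cost uncovered. This estimate underlies the fixed-threshold streaming and dynamic algorithms of \cite{NF,BGHJM}. The second is the summation of relative decreases of the uncovered amount, as in the textbook analysis of greedy set cover \cite[Section~1.6]{WS}.

\subsection{Contributions}
First, we replace the reduction to submodular set covering in \cite[Lemmas~6 and~7]{YMS} by an explicit formula for the marginal gains. Next, we prove \cite[Theorem~9]{YMS} in full from the invariant above. The simplification comes from comparing the threshold directly with the optimal cost, and from keeping this comparison until after the loop has ended. We never need to show that a selected source is nearly the best available one, and coverage needs no analysis of its own. Finally, we show that an inequality used in the original coverage argument can fail, although the stated constant $1-\epsilon$ is correct and sharp. The proof of the main theorem invokes no outside result.

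\subsection{Notation and Terminology}
We write $[n]\triangleq\{1,\dots,n\}$ and $x^+\triangleq\max\{x,0\}$. For a set function $z:2^{[n]}\to\mathbb{R}$, the \emph{marginal gain} of $j$ at $\I$ and the \emph{residual} of $\I$ are
\[
\Delta_j(\I)\triangleq z(\I\cup\{j\})-z(\I),\qquad r(\I)\triangleq z([n])-z(\I).
\]
In particular, $\Delta_j(\I)=0$ for $j\in\I$. Asymptotic bounds are for $n\ge2$.

\section{The Bayesian Learning Data Source Selection Problem}
In this section, we recall the model of \cite{YMS}. Let $\Theta$ be a finite set of states with a strictly positive prior distribution $\mu_0$. Source $i\in[n]$ has cost $h_i>0$ and, in state $\theta$, emits signals with distribution $\ell_i(\cdot|\theta)$. Put $h(\I)\triangleq\sum_{i\in\I}h_i$, and let $h_{\min}$ and $h_{\max}$ be the smallest and largest costs. The sources in $\I$ cannot distinguish $\theta$ from the states in
\[
F_\theta(\I)\triangleq\{\theta'\in\Theta:\ \ell_i(\cdot|\theta')=\ell_i(\cdot|\theta)\text{ for all }i\in\I\},
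\]
and the learning error in state $\theta$ is defined as
\[
e^s_\theta(\I)\triangleq1-\frac{\mu_0(\theta)}{\mu_0(F_\theta(\I))}.
\]
Under the independent observation model of \cite{YMS}, this is the limiting total variation distance between the posterior and the true state. Only the formula is needed here.

\begin{problem}
(BLDS) Given the above data and tolerances $R_\theta\in[0,1]$, minimize $h(\I)$ over the \emph{feasible} sets $\I\subseteq[n]$, namely those with $e^s_\theta(\I)\le R_\theta$ for all $\theta\in\Theta$.
\end{problem}

\begin{assumption}\label{ass}
The set $[n]$ is feasible and the empty set is not.
\end{assumption}

The first condition is \cite[Remark~5]{YMS}. The second excludes only the trivial case in which the logarithms in the performance bounds are undefined.

\begin{remark}\label{rem:hard}
The reduction of \cite[Theorem~3]{YMS}, which we will reuse for examples, shows that BLDS is NP-hard with unit costs. Given subsets $C_1,\dots,C_n$ of a finite set $U$, take $\Theta=U\cup\{\theta_0\}$ with any positive prior, $R_{\theta_0}=0$, and all other tolerances equal to $1$. Let source $i$ be a coin with heads probability $1/3$ in the states of $C_i$ and $1/2$ in all others. Then $F_{\theta_0}(\I)=\Theta\setminus\bigcup_{i\in\I}C_i$, so the feasible sets are exactly the covers of $U$.
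\end{remark}

\section{Submodularity and the Fast Greedy Algorithm}
In this section, we first verify that BLDS is a submodular set covering problem. We then prove the main theorem and compare the proof with earlier arguments.

\begin{definition}
(\cite{NWF}) A set function $z$ is monotone submodular if $\Delta_j(X)\ge\Delta_j(Y)\ge0$ for all $X\subseteq Y\subseteq[n]$ and $j\in[n]$.
\end{definition}

If $z$ is monotone submodular and $r(\I^*)=0$, then adding the members of $\I^*$ to any set $\I$ one at a time gives
\begin{equation}\label{eq:sub}
r(\I)=z(\I\cup\I^*)-z(\I)\le\sum_{j\in\I^*}\Delta_j(\I).
\end{equation}

Since $e^s_\theta(\I)\le1-\mu_0(\theta)$ for every $\I$, only the states in $\bar\Theta\triangleq\{\theta:R_\theta<1-\mu_0(\theta)\}$ impose a constraint. For such a state, the constraint reads $\mu_0(F_\theta(\I))\le b_\theta$, where $b_\theta\triangleq\mu_0(\theta)/(1-R_\theta)<1$. The covering function of \cite{YMS} is
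\begin{equation}\label{eq:z}
z(\I)\triangleq\sum_{\theta\in\bar\Theta}\min\{1-\mu_0(F_\theta(\I)),\,1-b_\theta\}.
\end{equation}

\begin{lemma}\label{lem:z}
The function \eqref{eq:z} is monotone submodular with $z(\emptyset)=0<z([n])$, and $\I$ is feasible if and only if $r(\I)=0$.
\end{lemma}
\begin{proof}
Since $[n]$ is feasible, $r(\I)=\sum_{\theta\in\bar\Theta}(\mu_0(F_\theta(\I))-b_\theta)^+$, which vanishes exactly on the feasible sets. We have $z(\emptyset)=0$ because $F_\theta(\emptyset)=\Theta$, so $z([n])=r(\emptyset)>0$ by Assumption~\ref{ass}. The identity $x^+-(x-y)^+=\min\{x^+,y\}$ for $y\ge0$ gives
\[
\Delta_j(\I)=\sum_{\theta\in\bar\Theta}\min\Big\{\big(\mu_0(F_\theta(\I))-b_\theta\big)^+,\ \mu_0\big(F_\theta(\I)\setminus F_\theta(\{j\})\big)\Big\}.
\]
Both entries of each minimum are nonnegative. Neither increases when $\I$ grows, since $F_\theta(\I)$ can only shrink.
\end{proof}

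\subsection{Fast Greedy Algorithm}
Algorithm~\ref{alg} is \cite[Algorithm~2]{YMS}, with the threshold update written on its own line. We call one execution of the loop in lines 3--5 a \emph{pass}. Let $j_1,\dots,j_T$ be the sources in order of selection, let $\I_f^t\triangleq\{j_1,\dots,j_t\}$, and let $\I_f\triangleq\I_f^T$ be the output.

\begin{algorithm}[ht]
\caption{Fast Greedy Algorithm of \cite{YMS}}\label{alg}
\textbf{Input:} $z:2^{[n]}\to\mathbb{R}_{\ge0}$, costs $h_1,\dots,h_n>0$, $\epsilon\in(0,1)$
\begin{algorithmic}[1]
\State $\I\gets\emptyset$, \ $d\gets\max_{j\in[n]}\Delta_j(\emptyset)/h_j$, \ $\tau\gets d$
\While{$\tau\ge\frac{\epsilon h_{\min}}{nh_{\max}}d$}
  \For{$j\in[n]$}
    \State \textbf{if} $\Delta_j(\I)\ge\tau h_j$ \textbf{then} $\I\gets\I\cup\{j\}$
    \State \textbf{if} $r(\I)=0$ \textbf{then return} $\I$
  \EndFor
  \State $\tau\gets(1-\epsilon)\tau$
\EndWhile
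\State \textbf{return} $\I$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:z}, the following statement contains \cite[Theorem~9]{YMS}.

\begin{theorem}\label{thm:main}
Let $z$ be monotone submodular with $z(\emptyset)=0<z([n])$, and let $\I^*$ minimize $h$ subject to $z(\I^*)=z([n])$. For every $\epsilon\in(0,1)$, the output of Algorithm~\ref{alg} satisfies $z(\I_f)\ge(1-\epsilon)z([n])$ and the following bounds.

\smallskip
\noindent(a) $h(\I_f)\le\frac1{1-\epsilon}\Big(1+\ln\frac{z([n])}{z([n])-z(\I_f^{T-1})}\Big)h(\I^*)$.

\smallskip
\noindent(b) If $z$ is integer-valued, then $h(\I_f)\le\frac1{1-\epsilon}\big(1+\ln z([n])\big)h(\I^*)$.

\smallskip
\noindent If $h_{\max}/h_{\min}\le n^H$ for a constant $H\ge1$, the algorithm evaluates $z$ only $O(\frac n\epsilon\ln\frac n\epsilon)$ times.
\end{theorem}

\begin{proof}
We claim that at every moment after line 1, the current set and threshold satisfy
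\begin{equation}\label{eq:inv}
(1-\epsilon)\,r(\I)\le\tau\,h(\I^*).
\end{equation}
Initially, $\Delta_j(\I)\le\tau h_j$ for all $j$, by the choice of $d$. The same holds at the end of each pass, since every $j$ then belongs to $\I$ or was rejected in that pass at a subset of $\I$. At these moments, \eqref{eq:sub} gives $r(\I)\le\tau h(\I^*)$; in particular, $d>0$. Hence \eqref{eq:inv} holds initially and after each execution of line 6. It persists during a pass, where $\tau$ is fixed and $r(\I)$ cannot increase.

\smallskip
\emph{Coverage.} A return in line 5 gives full coverage, so suppose the algorithm reaches line 7. By the choice of $d$, the first pass selected some source, so $z(\I_f)\ge dh_{\min}$. The invariant and the failed test in line 2 now give
\[
(1-\epsilon)\big(z([n])-z(\I_f)\big)\le\tau nh_{\max}<\epsilon dh_{\min}\le\epsilon z(\I_f),
\]
which rearranges to $z(\I_f)>(1-\epsilon)z([n])$.

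\smallskip
\emph{Cost.} Put $r_t\triangleq r(\I_f^t)$. When $j_t$ is selected, line 4 gives $0<\tau h_{j_t}\le r_{t-1}-r_t$, and the invariant gives $(1-\epsilon)r_{t-1}\le\tau h(\I^*)$. Multiply these inequalities, divide by $\tau r_{t-1}h(\I^*)$, and sum over $t$:
\begin{equation}\label{eq:sum}
(1-\epsilon)\frac{h(\I_f)}{h(\I^*)}\le\sum_{t=1}^T\Big(1-\frac{r_t}{r_{t-1}}\Big)\le1+\ln\frac{r_0}{r_{T-1}}.
\end{equation}
Here the last summand is at most $1$, and the others telescope by $1-x\le\ln(1/x)$. This is (a). If $z$ is integer-valued, then $r_{T-1}\ge1$, which gives (b).

\smallskip
\emph{Queries.} Pass $k+1$ takes place only if $\epsilon/n^{H+1}\le(1-\epsilon)^k\le e^{-\epsilon k}$, which forces $k\le\frac{H+1}{\epsilon}\ln\frac n\epsilon$. Line 1 and each pass use $O(n)$ evaluations.
\end{proof}

\begin{remark}
The bounds for the standard greedy algorithm in \cite[Theorem~8]{YMS} are quoted there from \cite{Wolsey}. They also follow from the second inequality in \eqref{eq:sum}, as we record in the Appendix. Theorem~\ref{thm:main} does not depend on them.
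\end{remark}

\subsection{Comparison with Earlier Proofs}
The cost analysis in \cite{YMS} first shows that each selected source has a gain-to-cost ratio within a factor $1-\epsilon$ of the best one. It averages these ratios over the unselected part of $\I^*$, unrolls the resulting recursion into a product, and bounds the product by an exponential through the inequality of arithmetic and geometric means. Further arguments handle the last selected source and the case $T=1$. Coverage is treated independently, by a second summation of marginal gains over all unselected sources.

One could shorten that proof by substituting the textbook summation of \cite{WS} for the product. This would still leave the comparison of ratios, their averaging, and the independent coverage argument. The invariant \eqref{eq:inv} replaces all three. Once it is established, the proof makes no further use of submodularity, rejected sources or individual members of $\I^*$. Unlike the analyses in \cite{Wolsey,WDPW,RZT}, it constructs no dual solution and no system of charges.

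\subsection{Illustrative Examples}
Both examples use the construction of Remark~\ref{rem:hard} with unit costs, $U=\{\theta_1,\dots,\theta_n\}$ and $C_i=\{\theta_i\}$. In this case $z(\I)=\sum_{i\in\I}\mu_0(\theta_i)$.

First, the coverage argument in \cite{YMS} assumes that the last pass uses exactly the cutoff threshold of line 2, and deduces that $\Delta_j(\I_f)<\frac\epsilon n z([n])$ for all unselected $j$. The thresholds can jump over the cutoff, however, and this inequality can then fail. Take $n=2$, $\epsilon=\frac34$, and prior $(\frac16,\frac12,\frac13)$ on $(\theta_0,\theta_1,\theta_2)$. The first threshold is $\frac12$, and the second, $\frac18$, is already below the cutoff $\frac3{16}$. Thus $\I_f=\{1\}$ and
\[
\Delta_2(\I_f)=\tfrac13>\tfrac5{16}=\tfrac\epsilon n z([n]).
\]
Allowing for the jump in the original computation yields only $r(\I_f)<\frac{\epsilon}{1-\epsilon}z([n])$. Our proof recovers the stated constant because it bounds $dh_{\min}$ by $z(\I_f)$ rather than by $z([n])$.

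Next, this constant is sharp for every fixed $\epsilon$. For a large integer $k$, let $n$ be the largest integer strictly below $\epsilon/(1-\epsilon)^{k+1}$. Then $n(1-\epsilon)^k\to\epsilon/(1-\epsilon)$ as $k\to\infty$, so $(1-\epsilon)^{k+1}<\epsilon/n\le(1-\epsilon)^k$ for large $k$. Choose the prior with $\mu_0(\theta_j)=(1-\frac1n)(1-\epsilon)^k\mu_0(\theta_1)$ for $j\ge2$. The last pass has threshold $(1-\epsilon)^k\mu_0(\theta_1)$, so only source $1$ is selected, and
\[
\frac{z([n])}{z(\I_f)}=1+(n-1)\Big(1-\frac1n\Big)(1-\epsilon)^k\longrightarrow\frac1{1-\epsilon}.
\]

\section{Conclusion}
We proved the fast greedy theorem of Ye, Mitra and Sundaram at full strength. One identity shows that the problem is submodular, and one loop invariant yields both the cost and the coverage guarantees. The argument holds for general submodular set covering, and it accounts for the final drop of the threshold without losing the sharp constant $1-\epsilon$.

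\section{Appendix}
\subsection{Extension to the Standard Greedy Algorithm}
For completeness, we prove the four bounds of \cite[Theorem~8]{YMS}. The argument is a condensed form of the summation by parts in \cite{Wolsey,WDPW}, and we claim no novelty for it.

The standard greedy algorithm starts from $\I_g^0=\emptyset$. While the residual is positive, it forms $\I_g^t$ by adding a source $j_t$ that maximizes $\Delta_j(\I_g^{t-1})/h_j$. This maximum is positive by \eqref{eq:sub}, so the algorithm stops at a set $\I_g=\I_g^T$ with zero residual. In this appendix, put
\[
r_t\triangleq r(\I_g^t),\qquad\delta_{i,t}\triangleq\Delta_i(\I_g^t),\qquad p_t\triangleq\frac{h_{j_t}}{r_{t-1}-r_t},\qquad p_0\triangleq0.
\]

\begin{theorem}
For $z$ and $\I^*$ as in Theorem~\ref{thm:main}, the ratio $h(\I_g)/h(\I^*)$ is at most each of the following:

\noindent(a) $1+\ln\max\{\delta_{i,0}/\delta_{i,t}:\ i\in[n],\ 0\le t<T,\ \delta_{i,t}>0\}$;

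\noindent(b) $1+\ln(p_T/p_1)$;

\noindent(c) $1+\ln(r_0/r_{T-1})$;

\noindent(d) $\sum_{l=1}^M1/l\le1+\ln M$, where $M\triangleq\max_jz(\{j\})$, provided that $z$ is integer-valued.
\end{theorem}

\begin{proof}
As in \eqref{eq:sum}, every sequence $x_0\ge\dots\ge x_{k-1}>x_k=0$ satisfies
\begin{equation}\label{eq:seq}
\sum_{t=1}^k\Big(1-\frac{x_t}{x_{t-1}}\Big)\le1+\ln\frac{x_0}{x_{k-1}}.
\end{equation}
For an integer sequence, the sum is also at most $\sum_{l=1}^{x_0}1/l$, because its $t$-th term is at most $\sum_{x_t<l\le x_{t-1}}1/l$.

The greedy rule gives $p_t\delta_{i,t-1}\le h_i$ for all $i$, so $p_tr_{t-1}\le h(\I^*)$ by \eqref{eq:sub}. The best gain-to-cost ratio $1/p_t$ cannot increase with $t$, so $p_1\le\dots\le p_T$. Summing by parts twice, with $r_T=\delta_{i,T}=0$, and using \eqref{eq:sub} in between, we obtain
\[
h(\I_g)=\sum_{t=1}^Tp_t(r_{t-1}-r_t)=\sum_{t=1}^T(p_t-p_{t-1})r_{t-1}\le\sum_{i\in\I^*}\sum_{t=1}^Tp_t(\delta_{i,t-1}-\delta_{i,t}).
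\]
In the first sum, use $p_t\le h(\I^*)/r_{t-1}$ and apply \eqref{eq:seq} to $r_0,\dots,r_T$ to get (c). In the second, use $r_{t-1}\le h(\I^*)/p_t$ and apply \eqref{eq:seq} to $p_T,\dots,p_0$ to get (b). In the third, terms with $\delta_{i,t-1}=0$ vanish, and the others have $p_t\le h_i/\delta_{i,t-1}$. For each $i\in\I^*$ with $\delta_{i,0}>0$, apply \eqref{eq:seq} or its integer version to $\delta_{i,0},\delta_{i,1},\dots$, stopped at its first zero. This gives (a) and (d), respectively.
\end{proof}

\end{document}
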